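\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\euc}{\mathrm{Euc}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Matched Decoding on Fourier-Curve Constellations with Tangent Noise: Exact Errors for All Pairs and Low-Noise Symbol-Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze maximum-likelihood decoding of Fourier-curve constellations under tangent artificial noise and white noise of variance $\sigma^2$. Han \emph{et al.} expressed the pairwise error as a two-dimensional Gaussian expectation when the chord is orthogonal to both tangents. We remove this condition and give a single finite integral, with a positive elementary integrand, for every pair and every noise level. We then treat the whole uniform $M$-point codebook. For a fixed number $k\geqslant2$ of harmonics and a fixed artificial-noise fraction in $(0,1)$, we determine the symbol-error rate with a relative error that vanishes as $\sigma\to0$, uniformly over all $M\geqslant2$. In this setting the error law changes form when $M$ has order $\sigma^{-1/3}$, $\sigma^{-1/2}$, $\sigma^{-2/3}$, and $\sigma^{-1}$. The union bound is asymptotically exact if and only if $M\leqslant\sigma^{-1/2+o(1)}$, and the largest size meeting a fixed error target is asymptotic to an explicit multiple of $1/\sigma$.
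\end{abstract}

\section{Introduction}
Artificial noise (AN) directed along the tangent of a curved constellation stretches each symbol into a Gaussian cloud around a line. A matched receiver therefore has to tell lines apart. When the constellation is dense, the transmitted line passes close to many others, and it does so at different places. The symbol-error rate (SER) then depends on how many of these encounters the channel noise can bridge and on how much they overlap.

We study this problem for the curve
\begin{equation}
\bm{x}(\theta)=\frac{1}{\sqrt{k}}\bigl(\cos m\theta,\sin m\theta\bigr)_{m=1}^{k}\in\R^{2k},
\label{eq:curve}
\end{equation}
in the model of Han, Chen, Sun, Poor, and Schotten~\cite{han2026}. Their main result~\cite[Thm.~1]{han2026} writes the matched pairwise error as a two-dimensional Gaussian expectation for \emph{phantom} pairs, whose chord is orthogonal to both tangents. They apply it to antipodal symbols and leave general offsets and the matched SER open. Later work on the model develops a coded receiver and exhibits an error floor for Euclidean decoding~\cite{han2026coded}, and examines key reuse~\cite{han2026key}. Matched error rates in these two papers come from simulation.

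Our pairwise formula has the form of Craig's integral~\cite{craig1991,simon2005}. The inversion behind it is standard, and Hochwald and Marzetta used it for the zero-mean hypotheses of unitary space-time modulation~\cite{hochwald2000}. For Gaussian classes near affine subspaces, low-noise expansions of error bounds are known for a fixed number of classes~\cite{reboredo2014}, and error exponents are known for a growing number of independently drawn subspaces~\cite{nokleby2015}. Neither setting covers a growing family of nearly parallel, nearly intersecting tangents. The absence of parallel or intersecting tangents is the total skewness of Ghomi and Tabachnikov~\cite{ghomi2008}, for which the case $k=2$ of~\eqref{eq:curve} is a known example.

We prove (i)~an exact one-dimensional formula for every pair and all parameter values (Theorem~\ref{thm:pep}), together with closed-form two-sided bounds (Corollary~\ref{cor:bounds}). For uniform codebooks, with $k\geqslant2$ and the AN fraction $\beta\in(0,1)$ fixed and the channel noise level $\sigma\to0$, we then obtain (ii)~the matched SER $P_s$ up to a factor $1+o(1)$, uniformly in the size $M$ (Theorem~\ref{thm:ser}); and (iii)~its regimes, the range in which the union bound is exact, and the largest admissible size (Corollaries~\ref{cor:regimes} and~\ref{cor:design}). For example, let $M=\lceil\sigma^{-r}\rceil$ and $\omega^2=(3k^2+3k-1)/5$. Then $P_s$ decays faster than every power of $\sigma$ for $0<r<1/3$, while
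\[
P_s\sim\frac{2M\sigma}{\pi^2\omega\sqrt\beta}\times
\begin{cases}
(r-\frac13)\ln\frac1\sigma, & \frac13<r\leqslant\frac12,\\[2pt]
(\frac23-r)\ln\frac1\sigma, & \frac12\leqslant r<\frac23,\\[2pt]
1, & \frac23<r<1.
\end{cases}
\]

\section{Model and matched metric}
Put $\mu_j=k^{-1}\sum_{m=1}^k m^j$ and define $v,\omega,\zeta\geqslant0$ by
\begin{equation}
\begin{aligned}
v^2&=\mu_2=(k+1)(2k+1)/6,\\
\omega^2&=\mu_4/\mu_2=(3k^2+3k-1)/5,\\
\zeta^2&=\mu_6-\mu_4^2/\mu_2\\
&=\tfrac{3}{175}v^2(k-1)(k+2)(2k-1)(2k+3).
\end{aligned}
\label{eq:constants}
\end{equation}
The vectors $\bm{x}_\theta=\bm{x}(\theta)$ and $\bm{t}_\theta=\bm{x}'(\theta)/v$ are orthonormal. Let $\beta\in[0,1)$, $c=\sqrt{1-\beta}$, and $\sigma>0$. The symbol $\theta$ is received as
\begin{equation}
\bm{Y}=c\,\bm{x}_\theta+\sqrt\beta\,\xi\,\bm{t}_\theta+\bm{N},
\label{eq:channel}
\end{equation}
where $\xi\sim\mathcal N(0,1)$ and $\bm N\sim\mathcal N(\bm0,\sigma^2\bm I)$ are independent. The density $f_\theta$ of $\bm Y$ is Gaussian with covariance $\bm\Sigma_\theta=\sigma^2\bm I+\beta\bm t_\theta\bm t_\theta^\top$, whose determinant does not depend on $\theta$.

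Let $\bm\Pi_\theta$ be the orthogonal projection onto $\bm t_\theta^\perp$. The matched decoder minimizes
\begin{equation}
\Lambda_\theta=\frac{\|\bm\Pi_\theta(\bm Y-c\bm x_\theta)\|^2}{\sigma^2}
+\frac{\langle\bm Y,\bm t_\theta\rangle^2}{\beta+\sigma^2}
\label{eq:metric}
\end{equation}
over the codebook; this form of the metric appears in~\cite{han2026coded}. The first numerator is the squared distance from $\bm Y$ to the line $\mathcal L_\theta=c\bm x_\theta+\R\bm t_\theta$. The Euclidean decoder minimizes $\|\bm Y-c\bm x_\theta\|$.

A shift of the parameter rotates the curve, so we always take the transmitted symbol to be $0$. A competitor $\theta$ with $0<|\theta|\leqslant\pi$ \emph{wins} if $\Lambda_\theta\leqslant\Lambda_0$, and $P_{\ml}(\theta)$ is the probability of this event. Ties have probability zero because $\Lambda_\theta-\Lambda_0$ is a nonzero polynomial in $\bm Y$. The Gaussian tail function $Q$ satisfies Craig's identity~\cite{craig1991}
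\begin{equation}
Q(\sqrt{2A})=\frac1\pi\int_0^{\pi/2}e^{-A/\sin^2\phi}\,d\phi,\qquad A\geqslant0.
\label{eq:craig}
\end{equation}

\section{Pairwise formulas for arbitrary offsets}
Let $\bm d=\bm x_\theta-\bm x_0$. Summation over the harmonics gives
\begin{equation}
\begin{aligned}
\delta^2&:=\|\bm d\|^2=\frac2k\sum_{m=1}^k(1-\cos m\theta),\\
\gamma&:=\langle\bm t_0,\bm t_\theta\rangle=\frac1{kv^2}\sum_{m=1}^km^2\cos m\theta,\\
p&:=\langle\bm d,\bm t_0\rangle=\langle\bm d,\bm t_\theta\rangle=\frac1{kv}\sum_{m=1}^km\sin m\theta.
\end{aligned}
\label{eq:pair}
\end{equation}
Phantom pairs are those with $p=0$. Our argument needs only that the two projections in the last line are equal.

The terms $m=1,2$ show that $|\gamma|<1$ unless $k=1$ and $|\theta|=\pi$. In that case $\gamma=-1$ and $p=0$, and we set $w=0$. Otherwise we set $w=p/(1+\gamma)$. The vector
\begin{equation}
\bm h=\bm d-w(\bm t_0+\bm t_\theta)
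\label{eq:h}
\end{equation}
is orthogonal to both tangents, and $\|\bm h\|^2=\delta^2-2pw$. Hence $c\|\bm h\|$ is the distance between $\mathcal L_0$ and $\mathcal L_\theta$.

\begin{theorem}[Matched pairwise error for every pair]\label{thm:pep}
Let $k\geqslant1$, $\beta\in[0,1)$, $\sigma>0$, and $0<|\theta|\leqslant\pi$. Define the nonnegative numbers
\begin{equation}
\begin{gathered}
A=\frac{c^2(\delta^2-2pw)}{8\sigma^2},\qquad
G=\frac{\beta^2(1-\gamma^2)}{4\sigma^2(\beta+\sigma^2)},\\
B=\frac{c^2pw\,\bigl(2\sigma^2+\beta(1-\gamma)\bigr)}{8\sigma^2(\beta+\sigma^2)}.
\end{gathered}
\label{eq:ABG}
\end{equation}
Then
\begin{multline}
P_{\ml}(\theta)=\frac1\pi\int_0^{\pi/2}\frac{\sin\phi}{\sqrt{\sin^2\phi+G}}\\
\times\exp\!\left(-\frac{A}{\sin^2\phi}-\frac{B}{\sin^2\phi+G}\right)d\phi.
\label{eq:pep}
\end{multline}
\end{theorem}

\begin{IEEEproof}
In the $m$th coordinate plane, reflect the polar angle $\varphi$ to $m\theta-\varphi$. This orthogonal map exchanges $\bm x_0$ with $\bm x_\theta$ and $\bm t_0$ with $-\bm t_\theta$, so it exchanges $f_0$ with $f_\theta$. The two conditional errors are therefore equal, and
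\[
P_{\ml}(\theta)=\frac12\int\min(f_0,f_\theta).
\]
The characteristic function of the Cauchy law gives $e^{-|a|}=\pi^{-1}\int_0^\pi e^{\ii a\cot\phi}d\phi$ for real $a$. With $a=\frac12\ln(f_\theta/f_0)$ we have $\min(f_0,f_\theta)=\sqrt{f_0f_\theta}\,e^{-|a|}$. Fubini's theorem yields
\begin{equation}
P_{\ml}(\theta)=\frac1{2\pi}\int_0^\pi\Phi\!\left(\frac{1+\ii\cot\phi}2\right)d\phi,
\label{eq:inversion}
\end{equation}
where $\Phi(s)=\int f_0^{1-s}f_\theta^{s}$ is analytic for $0<\operatorname{Re}s<1$.

For real $s\in(0,1)$, put $z=4s(1-s)$ and $\bm S=s\bm\Sigma_0+(1-s)\bm\Sigma_\theta$. Completing the square gives
\[
\Phi(s)=\sqrt{\frac{\det\bm\Sigma_0}{\det\bm S}}\,
\exp\!\left(-\frac{zc^2}8\,\bm d^\top\bm S^{-1}\bm d\right).
\]
Suppose $|\gamma|<1$. On the orthogonal complement of the two tangents, $\bm S=\sigma^2\bm I$. In the orthonormal basis along $\bm t_0+\bm t_\theta$ and $\bm t_0-\bm t_\theta$, the remaining block is
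\[
\sigma^2\bm I+\frac\beta2
\begin{pmatrix}
1+\gamma&(2s-1)\sqrt{1-\gamma^2}\\
(2s-1)\sqrt{1-\gamma^2}&1-\gamma
\end{pmatrix}.
\]
Its determinant is $\sigma^2(\beta+\sigma^2)(1+Gz)$. By~\eqref{eq:h}, the chord is $\bm h$ plus a vector of squared length $2pw$ along the first basis vector. Inverting the block gives $c^2\bm d^\top\bm S^{-1}\bm d/8=A+B/(1+Gz)$, and so
\begin{equation}
\Phi(s)=\frac1{\sqrt{1+Gz}}\exp\!\left(-Az-\frac{Bz}{1+Gz}\right).
\label{eq:Phi}
\end{equation}
If $\gamma=-1$, then $\bm S=\bm\Sigma_0$, $\bm d\perp\bm t_0$, and $G=B=0$, so~\eqref{eq:Phi} still holds.

Throughout the strip $0<\operatorname{Re}s<1$ we have $\operatorname{Re}z>0$. Thus~\eqref{eq:Phi}, with the principal root, extends to the strip by analyticity. On the path in~\eqref{eq:inversion}, $z=1/\sin^2\phi$. Symmetry about $\phi=\pi/2$ now gives~\eqref{eq:pep}.
\end{IEEEproof}

For $\beta=0$, formula~\eqref{eq:pep} is Craig's expression for $Q(\delta/(2\sigma))$.

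\begin{corollary}[Closed-form bounds]\label{cor:bounds}
Whenever $G>0$,
\begin{equation}
\frac2\pi e^{-B/G}\leqslant\frac{\sqrt{1+G}\,P_{\ml}(\theta)}{Q(\sqrt{2A})}\leqslant e^{-B/(1+G)}.
\label{eq:bounds}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Use
\[
\frac{\sin\phi}{\sqrt{1+G}}\leqslant\frac{\sin\phi}{\sqrt{\sin^2\phi+G}}\leqslant\frac1{\sqrt{1+G}}
\]
and $G\leqslant\sin^2\phi+G\leqslant1+G$ in~\eqref{eq:pep}. The upper bound follows from~\eqref{eq:craig}. Both $\sin\phi$ and $e^{-A/\sin^2\phi}$ are nondecreasing on $(0,\pi/2)$, and the first has mean $2/\pi$. Chebyshev's integral inequality gives the lower bound.
\end{IEEEproof}

On a phantom pair, $B=0$ and $Q(\sqrt{2A})=Q(c\delta/(2\sigma))$ is the Euclidean pairwise error~\cite[Prop.~1]{han2026}. Matching thus reduces this error by a factor between $\sqrt{1+G}$ and $\frac\pi2\sqrt{1+G}$.

\section{Tangent-line geometry and full-codebook error rates}
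From now on $k\geqslant2$ and $\beta\in(0,1)$ are fixed, and $\sigma$ lies below a threshold depending only on them. All constants in $O(\cdot)$, $\gtrsim$, and $\asymp$ depend only on $k$ and $\beta$. We write $a_+=\max(a,0)$, $\ln^+a=(\ln a)_+$, and
\[
K=\ln(1/\sigma).
\]

\subsection{Tangent-line geometry}
Put $\bm g=\bm\Pi_\theta\bm t_0=\bm t_0-\gamma\bm t_\theta$. Then $\bm g\perp\bm h$ and $\|\bm g\|^2=1-\gamma^2$. It is classical that neighboring tangents of a curve with torsion are separated by a distance of third order. We need the following global version.

\begin{proposition}[Separation of tangent lines]\label{prop:geometry}
For $0<|\theta|\leqslant\pi$,
\begin{equation}
\|\bm g\|\asymp|\theta|,\qquad\|\bm h\|\asymp|\theta|^3.
\label{eq:skew}
\end{equation}
The function $w(\theta)$ is smooth and odd. There are fixed orthonormal vectors $\bm e_1,\bm e_2\in\bm t_0^\perp$ such that
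\begin{equation}
\begin{aligned}
\gamma&=1-\tfrac12\omega^2\theta^2+O(\theta^4),&
w&=\tfrac12v\theta+O(\theta^3),\\
\bm g&=\omega\theta\,\bm e_1+O(\theta^2),&
\bm h&=\tfrac1{12}\zeta\theta^3\bm e_2+O(\theta^4).
\end{aligned}
\label{eq:expansions}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Since $k\geqslant2$, we have $1+\gamma>0$ everywhere, so $w$ is smooth and odd. Expanding~\eqref{eq:pair} gives the formula for $\gamma$ and
\[
w=\tfrac12v\theta\bigl(1+\omega^2\theta^2/12+O(\theta^4)\bigr).
\]
The formula for $\bm g$ holds with $\bm e_1=-\bm x''(0)/(\omega v)$.

Identify each coordinate plane with $\mathbb C$. The $m$th entry of $\bm h$ is
\[
\frac{2\ii\,e^{\ii m\theta/2}}{\sqrt k}\left[\sin\frac{m\theta}2-\frac{mw}v\cos\frac{m\theta}2\right].
\]
The bracket equals $(m^3-\omega^2m)\theta^3/24+O(\theta^5)$. This gives the formula for $\bm h$, where $\bm e_2$ has entries $\ii(m^3-\omega^2m)/(\zeta\sqrt k)$. By~\eqref{eq:constants}, $\bm e_2$ is a unit vector orthogonal to $\bm t_0$. The unit vector $\bm e_1$ has real entries, so it is orthogonal to both.

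Suppose $\bm h=\bm0$ for some $0<|\theta|\leqslant\pi$. The entry $m=1$ forces $|\theta|<\pi$ and $w/v=T:=\tan(\theta/2)\neq0$. The bracket for $m=2$ is then $\sin\theta-2T\cos\theta=2T^3/(1+T^2)\neq0$, a contradiction. Also $\bm g\neq\bm0$ because $|\gamma|<1$. Thus~\eqref{eq:skew} follows from~\eqref{eq:expansions} near zero and from compactness elsewhere.
\end{IEEEproof}

\subsection{Uniform constellations and two error expressions}
Take $M\geqslant2$ equiprobable symbols with spacing $\Delta=2\pi/M$; here $M$ may be even or odd. The competitors are $q\Delta$ with $-M/2<q\leqslant M/2$ and $q\neq0$. The matched SER $P_s$ is the probability that at least one of them wins. Set
\begin{equation}
\eps=\frac{M\sigma}{\pi\omega\sqrt\beta},\quad
L=M\sigma^{1/3},\quad
\nu=\frac{2\zeta M^3\sigma^2}{3c^2(\pi\omega v)^3}.
\label{eq:scales}
\end{equation}

The first expression is the union bound
\begin{equation}
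U=\sum_qP_q,\qquad P_q=P_{\ml}(q\Delta),
\label{eq:U}
\end{equation}
which Theorem~\ref{thm:pep} makes explicit. Let $A_q$ be the value of $A$ at $q\Delta$, and put
\[
\Psi(A)=\int_0^{\pi/2}\sin\phi\;e^{-A/\sin^2\phi}\,d\phi.
\]

\begin{proposition}[Size of the union bound]\label{prop:union}
Uniformly in $M$ and $q$, one has $A_q\asymp(q/L)^6$ and
\begin{align}
P_q&\asymp\frac{Q(\sqrt{2A_q})}{1+|q|/\eps},
\label{eq:Pq-order}\\
P_q&=\frac{\eps\,\Psi(A_q)}{\pi|q|}\left[1+O\!\left(\frac{q^2}{M^2}+\frac{\eps^2}{q^2}\right)\right].
\label{eq:Pq-sharp}
\end{align}
If $L\geqslant1$ and $\eps\leqslant1$, then
\begin{equation}
U=\frac{2\eps}\pi\bigl(\ln L+O(1)\bigr).
\label{eq:U-log}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\theta=q\Delta$, so that $q/\eps=\omega\sqrt\beta\,\theta/(2\sigma)$. Proposition~\ref{prop:geometry} gives the order of $A_q$, the relation $G\asymp(q/\eps)^2$, and
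\begin{align*}
G^{-1/2}&=\frac\eps{|q|}\bigl(1+O(\theta^2+\sigma^2)\bigr),\\
\frac BG&=\frac{c^2w^2}{2\beta}+\frac{c^2\sigma^2w^2}{\beta^2(1-\gamma)}=O(\theta^2+\sigma^2).
\end{align*}
Hence~\eqref{eq:bounds} implies~\eqref{eq:Pq-order}. By~\eqref{eq:pep}, the ratio $\pi\sqrt G\,P_q/\Psi(A_q)$ lies between $(1+1/G)^{-1/2}e^{-B/G}$ and $1$. Since $\sigma=O(\eps/|q|)$, this proves~\eqref{eq:Pq-sharp}.

We have $\Psi(A)\leqslant e^{-A}$. Also $1-\Psi(A)\leqslant\frac\pi2\sqrt A$, because $1-e^{-a}\leqslant\sqrt a$. Splitting the sum at $|q|=L$ gives $\sum_q\Psi(A_q)/|q|=2\ln L+O(1)$ for $L\geqslant1$. For $\eps\leqslant1$, the error terms in~\eqref{eq:Pq-sharp} contribute $O(\eps)$ in total. This proves~\eqref{eq:U-log}.
\end{IEEEproof}

The second expression accounts for overlapping error events. For independent standard Gaussians $Z_1,Z_2$, let
\[
R(b)=Z_1^2+2bZ_2-b^2
\]
and
\begin{multline}
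\Xi(\nu)=\sqrt{\frac\pi2}\int_0^\infty\E\Bigl[\ind_{\{|Z_1|<y\}}\\
\times\min\Bigl\{1,\frac{\sqrt{R(\nu y^3)_+}}y\Bigr\}\Bigr]\,dy.
\label{eq:Xi}
\end{multline}
The function $\Xi$ involves no further model parameters. Define
\begin{equation}
V=\frac2\pi\bigl[\arctan\eps+\eps\,\Xi(\nu)\bigr].
\label{eq:V}
\end{equation}

\begin{proposition}[Growth of $\Xi$]\label{prop:Xi}
For all $\nu>0$,
\begin{equation}
\Xi(\nu)=O(\nu^{-1/3}),\qquad\Xi(\nu)=\tfrac13\ln^+(1/\nu)+O(1).
\label{eq:Xi-size}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\varrho=(Z_1^2+Z_2^2)^{1/2}$. Since $R(b)=\varrho^2-(b-Z_2)^2$, we have $R(b)\leqslant\varrho^2$, and
\begin{equation}
R(b)>0\quad\Longrightarrow\quad|b|<2\varrho.
\label{eq:support}
\end{equation}
So the integral in~\eqref{eq:Xi} is at most $\E(2\varrho/\nu)^{1/3}$. This proves the first claim, and the second for $\nu\geqslant1$.

Let $\nu<1$. The range $y\leqslant1$ contributes $O(1)$. For $y>1$, the random variable in~\eqref{eq:Xi} differs from $\sqrt{R(\nu y^3)_+}/y$ by at most $\varrho\ind_{\{\varrho\geqslant y\}}/y$, whose mean is integrable on $(1,\infty)$. Therefore
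\[
\Xi(\nu)=\frac13\sqrt{\frac\pi2}\int_\nu^\infty\E\sqrt{R(b)_+}\,\frac{db}b+O(1).
\]
The expectation is $\sqrt{2/\pi}+O(\sqrt b)$ for $b\leqslant1$. It has Gaussian decay for $b>1$ by~\eqref{eq:support}. The second claim follows.
\end{IEEEproof}

\subsection{The matched SER for every constellation size}

\begin{theorem}[Low-noise SER, uniformly in $M$]\label{thm:ser}
Fix $k\geqslant2$ and $\beta\in(0,1)$. As $\sigma\to0$, uniformly over all uniform codebooks of size $M\geqslant2$,
\begin{equation}
P_s=\left[1+O\!\left(\frac{\ln K}{\sqrt K}\right)\right]\times
\begin{cases}
U,&M\leqslant\sigma^{-1/2},\\
V,&M>\sigma^{-1/2},
\end{cases}
\label{eq:ser}
\end{equation}
where $K=\ln(1/\sigma)$ and $U,V$ are given by~\eqref{eq:U} and~\eqref{eq:V}.
\end{theorem}

\begin{IEEEproof}
We first locate the possible winners. Step~2 then treats $M\leqslant\sigma^{-1/2}K^3$, and Steps~3--6 treat all larger $M$.

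\emph{Step 1: Localization.}
Write $\bm Y=c\bm x_0+u\bm t_0+\sigma\bm Z$, where $u\sim\mathcal N(0,\beta+\sigma^2)$ and $\bm Z$ is an independent standard Gaussian vector in $\bm t_0^\perp$. Put $Z_j=\langle\bm Z,\bm e_j\rangle$. The metric $\Lambda_0=\|\bm Z\|^2+u^2/(\beta+\sigma^2)$ is chi-square with $2k$ degrees of freedom, so
\begin{equation}
\Pr(\Lambda_0\geqslant a)=O(e^{-9a/20}),\qquad a\geqslant0.
\label{eq:tail}
\end{equation}
Let $\mathcal G=\{|u|\leqslant K,\ \|\bm Z\|\leqslant K\}$. We may assume $\beta+\sigma^2\leqslant1$, so that $\Lambda_0>K^2$ outside $\mathcal G$.

By~\eqref{eq:h}, $\bm\Pi_\theta(\bm Y-c\bm x_\theta)=\sigma(\bm r+\bm\Pi_\theta\bm Z)$ with
\begin{equation}
\bm r=\frac{(u-cw)\,\bm g-c\,\bm h}\sigma.
\label{eq:r}
\end{equation}
If $\theta$ wins, then $\|\bm r\|\leqslant\sqrt{\Lambda_\theta}+\|\bm Z\|\leqslant2\sqrt{\Lambda_0}$. By~\eqref{eq:skew} and $\bm g\perp\bm h$, every winner on $\mathcal G$ satisfies
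\begin{equation}
|\theta|^3=O(\sigma K),\qquad|\theta|\,|u-cw(\theta)|=O(\sigma K).
\label{eq:local}
\end{equation}
Expanding~\eqref{eq:metric} gives
\begin{multline*}
\Lambda_\theta-\Lambda_0=\|\bm r\|^2+2\langle\bm r,\bm Z\rangle-\langle\bm Z,\bm t_\theta\rangle^2\\
+\frac{\langle\bm Y,\bm t_\theta\rangle^2-\langle\bm Y,\bm t_0\rangle^2}{\beta+\sigma^2}.
\end{multline*}
Since $\bm t_\theta-\bm t_0=O(|\theta|)$ and $\bm Z\perp\bm t_0$, on $\mathcal G$ this becomes
\begin{equation}
\Lambda_\theta-\Lambda_0=\|\bm r\|^2+2\langle\bm r,\bm Z\rangle+O(K^2|\theta|).
\label{eq:difference}
\end{equation}

\emph{Step 2: The range $M\leqslant\sigma^{-1/2}K^3$.}
Put $q_0=M^2\sigma K^2\leqslant K^8$. On $\mathcal G$, at most one competitor with $|q|\geqslant q_0$ wins. Indeed, by~\eqref{eq:local}, such a winner has $|u-cw(q\Delta)|=O(\Delta/K)$ and lies in an interval about zero on which $w'\geqslant v/4$. On that interval the values $cw(q\Delta)$ are at least $cv\Delta/4$ apart.

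Suppose $q_0\leqslant1$. Then two winners force $\Lambda_0>K^2$. They also force $\Lambda_0\geqslant8A_*/3$, where $A_*=\min_qA_q$. To see this, let $\bm y_0,\bm y_1,\bm y_2$ be the points nearest to $\bm Y$ on $\mathcal L_0$ and on the two winning lines. Any two codebook lines have squared distance at least $8\sigma^2A_*$, so
\[
3\sigma^2\Lambda_0\geqslant\sum_j\|\bm Y-\bm y_j\|^2
\geqslant\frac13\sum_{i<j}\|\bm y_i-\bm y_j\|^2\geqslant8\sigma^2A_*.
\]
Let $n$ be the number of winners. Then $U-P_s=\E(n-1)_+\leqslant M\Pr(n\geqslant2)$. Moreover,
\[
\tfrac9{20}\max\{K^2,\tfrac83A_*\}\geqslant\tfrac1{20}K^2+\tfrac{16}{15}A_*,
\]
while~\eqref{eq:Pq-order} and $|q|/\eps=O(1/\sigma)$ give $U\gtrsim\sigma Q(\sqrt{2A_*})\gtrsim\sigma e^{-16A_*/15}$. By~\eqref{eq:tail},
\[
0\leqslant1-P_s/U=O(M\sigma^{-1}e^{-K^2/20})=O(1/K).
\]
This proves~\eqref{eq:ser} when $q_0\leqslant1$, since then $M<\sigma^{-1/2}$.

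Suppose next that $1<q_0\leqslant K^8$, so that $\ln M=K/2+O(\ln K)$. By~\eqref{eq:Pq-order}, the terms with $|q|<q_0$ contribute $O(\eps\ln K)$ to $U$. The remaining events are disjoint on $\mathcal G$. Hence
\[
U\geqslant P_s\geqslant U-O(\eps\ln K)-M\Pr(\mathcal G^c).
\]
By~\eqref{eq:U-log}, \eqref{eq:Xi-size}, and~\eqref{eq:tail}, each of $P_s$, $U$, and $V$ equals $\frac{2\eps}\pi(K/6+O(\ln K))$. Thus~\eqref{eq:ser} holds here too.

\emph{Step 3: Two windows.}
For the rest of the proof let $M>\sigma^{-1/2}K^3$. Set
\[
u_0=\sigma^{1/2}K^2,\qquad u_1=C_1(\sigma K)^{1/3},
\]
with a large constant $C_1$, and
\begin{equation}
y=\frac{\omega\Delta|u|}{2\sigma}=\frac{|u|}{\sqrt\beta\,\eps},\qquad
b=\frac{2\zeta u^3}{3c^2v^3\sigma}.
\label{eq:yb}
\end{equation}
Then $|b|=\nu y^3$ and
\begin{equation}
\Delta=O(u_0K^{-5}),\qquad u_0=O(\min\{1,\eps\}/K).
\label{eq:small}
\end{equation}
For small $u$, let $\theta_*(u)$ be the solution near zero of $cw(\theta)=u$. By Proposition~\ref{prop:geometry}, $\theta_*'(u)=\frac2{cv}(1+O(u^2))$.

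Until the end of Step~5 we work on $\mathcal G\cap\{|u|\geqslant u_0\}$, where $\sigma K/u^2\leqslant K^{-3}$. Let $\theta$ be a winner. If $|cw(\theta)|\leqslant|u|/2$, then~\eqref{eq:local} puts $\theta$ in
\[
W_0=\{\theta:|\theta|\leqslant C_1\sigma K/|u|\}.
\]
Otherwise $|\theta|\gtrsim|u|$. Then~\eqref{eq:local} gives $|u|\leqslant u_1$ and puts $\theta$ in
\[
W_1=\{\theta:|\theta-\theta_*(u)|\leqslant C_1\sigma K/|u|\}.
\]
We also choose $C_1$ so large that $C_1\geqslant2/\omega$ and that $|b|<2K$ implies $|u|\leqslant u_1$.

\emph{Step 4: Winners in $W_0$.}
For $\theta\in W_0$, put $X=\omega u\theta/\sigma=O(K)$. Here $\theta/u=O(K^{-3})$, so~\eqref{eq:expansions} and~\eqref{eq:r} give $\bm r=X(\bm e_1+O(K^{-3}))$. Also $K^2|\theta|=O(|X|\sigma^{1/2})$. Thus~\eqref{eq:difference} becomes
\[
\Lambda_\theta-\Lambda_0=X\bigl(X+2Z_1+O(K^{-2})\bigr).
\]
At $\theta=q\Delta$ we have $X=2yq\operatorname{sgn}u$. If $|Z_1|<y-1/K$, no competitor in $W_0$ wins. If $|Z_1|>y+1/K$, then $y<K$, so both $\pm\Delta$ belong to $W_0$, and the one with $XZ_1<0$ wins.

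\emph{Step 5: Winners in $W_1$.}
Let $|u|\leqslant u_1$, so that $b=O(K)$. For $\theta\in W_1$, now put $X=\omega u(\theta_*-\theta)/\sigma=O(K)$. We have
\begin{align*}
\theta&=\frac{2u}{cv}\bigl(1+O(K^{-3})\bigr),\\
u-cw(\theta)&=\frac{cv}2(\theta_*-\theta)\bigl(1+O(u^2)\bigr).
\end{align*}
In particular $0\notin W_1$. Equations~\eqref{eq:expansions} and~\eqref{eq:r} give $\bm r=X\bm e_1-b\bm e_2+O(K^{-2})$. By~\eqref{eq:difference}, there is a deterministic $\eta=O(1/K)$ with
\[
\bigl|\Lambda_\theta-\Lambda_0-(X+Z_1)^2+R(b)\bigr|\leqslant\eta.
\]
At $\theta=q\Delta$ we have $|X+Z_1|=2y|\psi-q|$, where
\[
\psi=\frac1\Delta\left(\theta_*(u)+\frac{\sigma Z_1}{\omega u}\right).
\]
Let $D=2\operatorname{dist}(\psi,\mathbb Z)$. A winner in $W_1$ forces $y^2D^2\leqslant R(b)+\eta$. Conversely, suppose $y^2D^2\leqslant R(b)-\eta$. The integer $q$ nearest to $\psi$ then has $|X|\leqslant|Z_1|+\sqrt{R(b)}\leqslant2K$. So $q\Delta$ belongs to $W_1$ and wins.

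\emph{Step 6: Averaging over the tangent noise.}
Given $\bm Z$, let
\[
I=\{u:u_0\leqslant|u|\leqslant u_1,\ y>|Z_1|\},
\]
which is a union of at most two intervals. Define
\[
\mathcal F_\pm=\{\|\bm Z\|\leqslant K,\ u\in I,\ y^2D^2\leqslant R(b)\pm\eta\}.
\]
Steps~3--5 leave out only $\mathcal G^c$, $\{|u|<u_0\}$, and $\{||Z_1|-y|\leqslant1/K\}$. Each has probability $O(\min\{1,\eps\}/K)=O(V/K)$. For the first two this follows from~\eqref{eq:tail} and~\eqref{eq:small}. For the third, $|Z_1|$ and $y$ are independent with densities $O(1)$ and $O(\eps)$. Consequently
\begin{multline}
\Pr(\mathcal F_-)-O(V/K)\leqslant P_s-\Pr(|Z_1|>y)\\
\leqslant\Pr(\mathcal F_+)+O(V/K).
\label{eq:sandwich}
\end{multline}
A ratio of independent standard Gaussians is Cauchy, so
\begin{equation}
\begin{aligned}
\Pr(|Z_1|>y)&=\frac2\pi\arctan\frac{\eps\sqrt\beta}{\sqrt{\beta+\sigma^2}}\\
&=\bigl(1+O(\sigma^2)\bigr)\frac2\pi\arctan\eps.
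\end{aligned}
\label{eq:cauchy}
\end{equation}

To evaluate $\Pr(\mathcal F_\pm)$, fix $\bm Z$ with $\|\bm Z\|\leqslant K$. On $I$,
\[
\frac{d\psi}{du}=\frac1\Delta\left(\theta_*'(u)-\frac{\sigma Z_1}{\omega u^2}\right)
=\frac{2}{cv\Delta}\bigl(1+O(K^{-3})\bigr).
\]
Apart from a remainder of length $O(\Delta)$, the set $I$ thus splits into cells of length $O(\Delta)$, on each of which $\psi$ increases by exactly one. By~\eqref{eq:small}, $y$ and $b$ vary across a cell by a factor $1+O(K^{-5})$. Since $b=O(K)$, any two points $u,u'$ of a cell satisfy
\[
\frac{R(b(u))\pm\eta}{y(u)^2}=\frac{R(b(u'))+O(1/K)}{y(u')^2}.
\]
If $\psi$ is uniform on an interval of length one, then $D$ is uniform on $[0,1]$. Put $J=\min\{1,\sqrt{R(b)_+}/y\}$ and use $|\sqrt{(a+a')_+}-\sqrt{a_+}|\leqslant\sqrt{|a'|}$. The fraction of the cell on which $y^2D^2\leqslant R(b)\pm\eta$ is then
\[
\bigl(1+O(K^{-3})\bigr)J(u')+O\bigl(\min\{1,K^{-1/2}/y(u')\}\bigr)
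\]
for every $u'$ in the cell. On $I$, the density of $u$ is $(2\pi\beta)^{-1/2}(1+O(K^{-3}))$. Integrating over $u'$, summing over cells, and averaging over $\bm Z$ gives
\begin{multline*}
\Pr(\mathcal F_\pm)=\frac{1+O(K^{-3})}{\sqrt{2\pi\beta}}\,
\E\Bigl[\ind_{\{\|\bm Z\|\leqslant K\}}\int_IJ\,du\Bigr]\\
+O(\Delta+H),
\end{multline*}
where $H=\int_0^{u_1}\min\{1,K^{-1/2}/y\}\,du$.

We now remove the truncations. By~\eqref{eq:support}, $J$ vanishes unless $|b|<2\|\bm Z\|$. The restriction $|u|\leqslant u_1$ is therefore redundant when $\|\bm Z\|\leqslant K$. Dropping $|u|\geqslant u_0$ costs $O(u_0)$. Dropping $\|\bm Z\|\leqslant K$ costs $O(\E[\|\bm Z\|^{1/3}\ind_{\{\|\bm Z\|>K\}}])=O(u_0)$. In the resulting integral over $\{u\in\R:y>|Z_1|\}$, substitute $|u|=\sqrt\beta\,\eps y$ and $|b|=\nu y^3$. The two signs of $u$ contribute equally because $Z_2$ is symmetric. We obtain
\begin{equation}
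\Pr(\mathcal F_\pm)=\bigl(1+O(K^{-3})\bigr)\frac{2\eps}\pi\,\Xi(\nu)+O(u_0+H).
\label{eq:far}
\end{equation}

It remains to bound $H$. If $\eps\geqslant1$, then $V\geqslant1/2$ and $H\leqslant u_1=O(V/K)$. If $\eps<1$, then~\eqref{eq:Xi-size} and $\Xi\geqslant0$ give $V\asymp\eps(1+\ln^+(1/\nu))$. At $u=u_1$ we have $y\asymp(K/\nu)^{1/3}$, so
\[
H=O\!\left(\frac{\eps\,[\ln K+\ln^+(1/\nu)]}{\sqrt K}\right)
=O\!\left(\frac{V\ln K}{\sqrt K}\right).
\]
Combining~\eqref{eq:small}--\eqref{eq:far} completes the proof.
\end{IEEEproof}

\begin{remark}[Geometric reading]
Near the curve, the surface swept out by the tangents has two sheets that meet in a cusp. The windows $W_0$ and $W_1$ correspond to these sheets. At displacement $u$, adjacent lines on one sheet are about $2\sigma y$ apart, and the other sheet is about $\sigma|b|$ away. The arctangent in~\eqref{eq:V} counts errors on the same sheet. The term $\eps\,\Xi(\nu)$ counts the additional errors caused by the other sheet.
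\end{remark}

\subsection{Density regimes and admissible sizes}

\begin{corollary}[Density regimes]\label{cor:regimes}
Fix $k\geqslant2$ and $\beta\in(0,1)$, and let $\sigma\to0$ and $M\to\infty$.

\emph{(i)} If $M\sigma^{1/3}=O(1)$, then
\[
P_s\sim\frac{2\eps}\pi\sum_{q=1}^\infty\frac{\Psi(q^6A_1)}q,\qquad
A_1\sim\frac{\pi^6c^2\zeta^2}{18M^6\sigma^2}.
\]
If moreover $M\sigma^{1/3}\to0$, then $P_s\sim\eps e^{-A_1}/\sqrt{\pi A_1}$.

\emph{(ii)} If $M\sigma^{1/3}\to\infty$ and $M\sigma^{2/3}\to0$, then
\[
P_s\sim\frac{2\eps}\pi\ln\min\left\{M\sigma^{1/3},\frac1{M\sigma^{2/3}}\right\}.
\]

\emph{(iii)} If $M\sigma^{2/3}$ stays bounded away from $0$ and $\infty$, then $P_s\sim\frac{2\eps}\pi(1+\Xi(\nu))$.

\emph{(iv)} If $M\sigma^{2/3}\to\infty$, then $P_s\sim\frac2\pi\arctan\eps$.
\end{corollary}

\begin{IEEEproof}
In case~(i), $P_s\sim U$ and $\eps\to0$. Proposition~\ref{prop:geometry} gives the asymptotic value of $A_1$. It also gives $A_q/A_1\asymp q^6$ uniformly, and $A_q/A_1\to q^6$ for each fixed $q$. By passing to subsequences, we may assume that $A_1$ has a limit in $(0,\infty]$. If the limit is finite, apply dominated convergence to~\eqref{eq:Pq-sharp}, using $\Psi(A)\leqslant e^{-A}$. If it is infinite, then eventually $A_q\geqslant|q|A_1$ for all $q$. The terms with $|q|\geqslant2$ then contribute $O(\eps e^{-2A_1})$, both to $U$ and to the claimed expression. They are negligible because $\Psi(A)\sim\frac12\sqrt{\pi/A}\,e^{-A}$ by Laplace's method. This proves both statements in~(i).

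Cases~(ii)--(iv) follow from Theorem~\ref{thm:ser}, \eqref{eq:U-log}, and~\eqref{eq:Xi-size}. In case~(iv), $\eps\,\Xi(\nu)=O(\eps\nu^{-1/3})$ is both $o(\eps)$ and $O(\sigma^{1/3})$, and hence is $o(\arctan\eps)$.
\end{IEEEproof}

\begin{corollary}[Union-bound threshold and largest size]\label{cor:design}
Fix $k\geqslant2$ and $\beta\in(0,1)$, and let $\sigma\to0$.

\emph{(i)} For any choice of sizes $M=M(\sigma)$, one has $U/P_s\to1$ if and only if $\limsup\ln M/\ln(1/\sigma)\leqslant1/2$.

\emph{(ii)} For fixed $\tau\in(0,1)$, the largest $M$ with $P_s\leqslant\tau$ satisfies
\begin{equation}
M_\tau\sim\frac{\pi\omega\sqrt\beta}\sigma\tan\frac{\pi\tau}2.
\label{eq:size}
\end{equation}
Under Euclidean decoding, the sizes with SER at most $\tau$ remain bounded.
\end{corollary}

\begin{IEEEproof}
Put $r=\ln M/K$. Where $r\leqslant1/2$, Theorem~\ref{thm:ser} gives $U/P_s\to1$. Where $r>1/2$ and $\eps\leqslant1$, it gives
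\[
\frac{P_s}U=\frac{(2/3-r)_+}{r-1/3}+o(1),
\]
by~\eqref{eq:U-log} and~\eqref{eq:Xi-size}. This tends to one exactly when $r\to1/2$. Where $\eps>1$, we have $r\geqslant1-o(1)$, and~\eqref{eq:Pq-order} gives $U\gtrsim\sum_{1\leqslant q\leqslant L}1/q\to\infty$. This proves~(i).

For $M\leqslant\sigma^{-1/2}$, both $U$ and $\arctan\eps$ are $O(\sigma^{1/2}K)$, by~\eqref{eq:Pq-order}. For larger $M$, $V=\frac2\pi\arctan\eps+O(\sigma^{1/3})$. Thus $P_s-\frac2\pi\arctan\eps\to0$ uniformly in $M$, which implies~\eqref{eq:size}.

A correct Euclidean decision requires $\langle\bm Y,\bm x_0-\bm x_{\pm\Delta}\rangle\geqslant0$, and therefore
\[
|\langle\bm Y,\bm x_\Delta-\bm x_{-\Delta}\rangle|\leqslant\langle\bm Y,2\bm x_0-\bm x_\Delta-\bm x_{-\Delta}\rangle.
\]
The left side involves only the sine coordinates of $\bm Y$ and the right side only the cosine coordinates. They are independent, since $\bm t_0$ has no cosine component. For large $M$, the inner product on the left is Gaussian with standard deviation at least $2\sqrt\beta\,|p(\Delta)|\asymp\Delta$. The right side has absolute mean $O(\Delta^2)$. A correct decision thus has probability $O(1/M)$, uniformly in $\sigma\leqslant1$.
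\end{IEEEproof}

\section{Conclusion}
The matched pairwise error on a Fourier curve is a single elementary integral for every pair, so the phantom condition of~\cite{han2026} can be dropped. For uniform codebooks with fixed $k\geqslant2$ and $\beta\in(0,1)$, the low-noise SER is asymptotic to the sum of these integrals up to $M=\sigma^{-1/2}$, and to the two-sheet expression~\eqref{eq:V} beyond that size. At a fixed error target the matched decoder then supports a number of symbols proportional to $\sqrt\beta/\sigma$, whereas the Euclidean decoder supports only a bounded number.

The codebook result is asymptotic. Its proved rate of convergence is logarithmic, and its constants depend on $k$ and $\beta$. It does not cover $k=1$, where tangent lines cross, or a dimension that grows with $M$.

\begingroup\scriptsize
\begin{thebibliography}{99}

\bibitem{han2026}
B.~Han, H.~Chen, M.~Sun, H.~V. Poor, and H.~D. Schotten, ``Matched and Euclidean-mismatched decoding on Fourier-curve constellations with tangent noise,'' \emph{IEEE Commun. Lett.}, vol.~30, pp.~2510--2514, 2026, arXiv:2604.14844.

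\bibitem{han2026coded}
B.~Han, M.~Sun, H.~V. Poor, and H.~D. Schotten, ``Fourier-curve constellations under tangential perturbation: Covariance-aware soft demapping on coded links,'' arXiv:2604.24918, 2026.

\bibitem{han2026key}
B.~Han, M.~Sun, and H.~D. Schotten, ``Key-reuse vulnerability of phase-keyed Fourier-curve modulation: Relation leakage and key-refresh cost on coded links,'' arXiv:2610.01484, 2026.

\bibitem{craig1991}
J.~W. Craig, ``A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations,'' in \emph{Proc. IEEE MILCOM}, 1991, pp.~571--575.

\bibitem{simon2005}
M.~K. Simon and M.-S. Alouini, \emph{Digital Communication over Fading Channels}, 2nd~ed. Hoboken, NJ, USA: Wiley, 2005.

\bibitem{hochwald2000}
B.~M. Hochwald and T.~L. Marzetta, ``Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~2, pp.~543--564, 2000.

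\bibitem{reboredo2014}
H.~Reboredo, F.~Renna, R.~Calderbank, and M.~R.~D. Rodrigues, ``Compressive classification of a mixture of Gaussians: Analysis, designs and geometrical interpretation,'' arXiv:1401.6962, 2014.

\bibitem{nokleby2015}
M.~Nokleby, M.~Rodrigues, and R.~Calderbank, ``Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~2133--2147, 2015.

\bibitem{ghomi2008}
M.~Ghomi and S.~Tabachnikov, ``Totally skew embeddings of manifolds,'' \emph{Math. Z.}, vol.~258, pp.~499--512, 2008.

\end{thebibliography}
\endgroup
\end{document}
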